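# The Limits of Two-Way Covariate Balance using Bregman Distances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Balancing weights for the average treatment effect can match the treated to the controls (two-way balance), or match both groups to the full sample (three-way balance). Two-way weights are known to be doubly-robust when the treatment effect is constant. We ask how much of this protection can be recovered under heterogeneous effects by adding balance functions or changing the Bregman distance. Let the covariates have an arbitrary distribution on $[0,1]^d$, let the propensity score lie in $[1/4,3/4]$ with Hölder smoothness $s$, and let the outcome regressions have smoothness $t$. Consider any smooth separable Bregman distance with uniform sampling weights, and any $m$ prespecified balance functions that include an intercept. We prove that the worst-case asymptotic bias of two-way weights is at least of order $m^{-\min(s+t,\,2s+1)/d}$, and that the Itakura–Saito distance attains this order. The exponent $2s+1$ is already forced by linear outcome regressions, for which three-way weights remove the bias with $d+1$ functions. With linear regressions and $0<s<1$, every distance that attains the bound is a multiple of the Itakura–Saito distance over an interval of weights. With linear regressions and $s=0$, the exactly-specified covariate balance propensity score needs $(c/\epsilon)^d$ balance functions to guarantee a bias below $\epsilon$, where $c$ is an absolute constant.

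## 1 Introduction

An analyst who computes balancing weights makes three choices: the covariate functions to balance, the distance to minimize, and the groups between which balance is required. Josey et al. (2021) place these choices within one convex program whose criterion is a Bregman distance. For the average treatment effect (ATE) they consider two sets of constraints. The first equates the weighted moments of the treated and the controls. We call this *two-way balance*. It yields the covariate balance propensity score (CBPS) of Imai and Ratkovic (2014) and a version of the overlap weights of Li et al. (2018). The second also equates these moments to those of the full sample, which is the *three-way balance* of Chan et al. (2016).

The guarantees for the two programs differ when the propensity score model is wrong. Theorem 1 of Josey et al. (2021), on two-way balance, then assumes a constant conditional ATE. Their Theorem 2, on three-way balance, allows a conditional ATE that is linear in the balance functions. One might expect a richer set of balance functions to close this gap. Indeed, Zhao (2019) proves that two-way weights with a growing basis are efficient under the strong smoothness conditions of Hirano et al. (2003).

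The closest analysis of the gap is by Fan et al. (2023). They show that the first-order bias of CBPS under local misspecification vanishes if the balance functions span a certain propensity-weighted combination of the two outcome regressions. Because that combination is unknown, they add constraints of the three-way kind. Barnard et al. (2025) impose two-way balance on some covariates and three-way balance on the rest. They obtain consistency when the latter include every effect modifier, or when the implied propensity score model is correct. These are sufficient conditions. We know of no earlier lower bound that separates two-way from three-way balance for every choice of balance functions.

Our aim is to find the smallest worst-case bias that two-way balance can achieve with $m$ prespecified functions. We take covariates with an arbitrary distribution on $[0,1]^d$, a propensity score in $[1/4,3/4]$ of smoothness $s$, and outcome regressions of smoothness $t$. Three-way balance has bias of order $m^{-(s+t)/d}$, the usual product of two approximation errors. For two-way balance, with smooth separable distances and uniform sampling weights, we show that the best order is $m^{-\min(s+t,\,2s+1)/d}$. Smoothness of the outcome beyond $s+1$ derivatives therefore gives no further improvement, even when the regressions are linear and are balanced exactly. The distance also affects the exponent. The Itakura–Saito distance attains the optimal order, whereas the distance behind CBPS fails to do so when $0<s<1$ and $t>\max(1,2s)$.

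Section 2 introduces the model and defines the asymptotic bias. Section 3 classifies the distances and states the main bounds. Section 4 applies them to CBPS, compares them with three-way balance, and treats bases that grow with the sample size. Section 5 works through an explicit example, and Section 6 discusses the limitations. The proofs are in the Appendix.

## 2 Background and Preliminaries

### 2.1 Notation and Definitions

We observe independent copies $(\mathbf X_i,Z_i,Y_i)$, $i=1,\ldots,n$, of covariates $\mathbf X\in[0,1]^d$, a treatment $Z\in\{0,1\}$ and an outcome $Y$. The balance functions $c_1,\ldots,c_m$ are measurable real functions on the cube with $c_1\equiv1$. They are chosen before the data are seen, and their span is denoted by $V$. We do not require them to be continuous.

Distances on the cube are measured by $|\mathbf x|=\max_j|x_j|$. For $s>0$, write $s=\ell+\sigma$ with $\ell$ an integer and $0<\sigma\le1$. The Hölder norm $\|u\|_{(s)}$ is the largest among the supremum norms of the partial derivatives of $u$ of order at most $\ell$ and the $\sigma$-Hölder constants of those of order $\ell$. We set $\|u\|_{(0)}=\|u\|_\infty$.

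The letters $c$ and $C$ denote positive constants that may change between appearances. Unless stated otherwise they depend only on the distance, the sampling weight, and $(s,t,d)$. We write $a_m\asymp b_m$ when $c\le a_m/b_m\le C$. The argument $\mathbf X$ is omitted inside expectations.

### 2.2 Potential Outcomes Model

Let $Y=ZY(1)+(1-Z)Y(0)$. Define $\pi(\mathbf X)=\Pr\{Z=1|\mathbf X\}$, $\mu_z(\mathbf X)=\mathbb E[Y(z)|\mathbf X]$, $\tau=\mu_1-\mu_0$, and $\tau_{\rm ATE}=\mathbb E[\tau(\mathbf X)]$. For $0\le s<\infty$ and $0<t\le\infty$, let $\mathcal P(s,t)$ consist of the distributions that satisfy the following assumptions.

**Assumption 1 (Strong Ignorability):** $[Y(0),Y(1)]$ is independent of $Z$ given $\mathbf X$.

**Assumption 2 (Propensity Score):** $1/4\le\pi\le3/4$ and $\|\pi\|_{(s)}\le1$.

**Assumption 3 (Outcomes):** For $z=0,1$, $\mathbb V[Y(z)|\mathbf X]\le1$. If $t<\infty$, then $\|\mu_z\|_{(t)}\le1$. If $t=\infty$, then $\mu_z$ is affine and $\|\mu_z\|_\infty\le1$.

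The distribution of $\mathbf X$ on the cube is unrestricted. The case $s=0$ places no smoothness on the propensity score, and $t=\infty$ is our notation for the linear outcome model.

### 2.3 Balancing Weights and their Asymptotic Bias

Let $f$ be infinitely differentiable with $f''>0$ on an open interval $\Delta\subseteq(0,\infty)$, and let $q\in\Delta$ be the common sampling weight. Throughout, a *distance* means such a pair $(f,q)$, with $D_f(p\|q)=f(p)-f(q)-f'(q)(p-q)$. The two-way primal problem is to

$$
\text{minimize}\ \ \sum_{i=1}^nD_f(p_i\|q)\qquad\text{subject to}\ \ \sum_{i=1}^np_i(2Z_i-1)c_j(\mathbf X_i)=0,\quad j=1,\ldots,m. \tag{1}
$$

Write $g(a)=(f')^{-1}[f'(q)-a]$ for the generalized projection. It is positive and $g'<0$. Let $I$ be the open interval on which both $g(a)$ and $g(-a)$ are defined. An interior solution of (1) has the form $\hat p_i=g[(2Z_i-1)\hat v(\mathbf X_i)]$ with $\hat v\in V$. Conversely, by strict convexity, weights of this form that satisfy the constraints are the unique solution. The ATE is estimated by

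$$
\hat\tau=\frac{\sum_{i=1}^n(2Z_i-1)\hat p_iY_i}{\sum_{i=1}^nZ_i\hat p_i}.
$$

The population counterpart of $\hat v$ is a function $v\in V$, with $v(\mathbf X)\in I$ almost surely, such that

$$
\mathbb E[\pi g(v)u]=\mathbb E[(1-\pi)g(-v)u]\quad\text{for all }u\in V, \tag{2}
$$

both sides being finite. Since $g$ is strictly decreasing, a solution is almost surely unique. The asymptotic bias is

$$
b(P)=\frac{\mathbb E[\pi g(v)\mu_1-(1-\pi)g(-v)\mu_0]}{\mathbb E[\pi g(v)]}-\tau_{\rm ATE}. \tag{3}
$$

When $\mathbf X$ has finite support, as it does in all of our lower bounds, the law of large numbers and the implicit function theorem give $\hat\tau\to_p\tau_{\rm ATE}+b(P)$. We study

$$
B(f,V)=\sup_P|b(P)|\qquad\text{and}\qquad B_m(f)=\inf_{\dim V\le m}B(f,V), \tag{4}
$$

where the supremum is over those $P\in\mathcal P(s,t)$ for which (2) has a solution. Thus no method is penalized for infeasibility. For the two distances used in our upper bounds, a solution exists whenever $\mathbf X$ has finite support, because the concave dual objective tends to $-\infty$ at the boundary of its domain and at infinity.

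## 3 The Bias of Two-Way Balancing Weights

### 3.1 Three Types of Distance

Every distance determines an inverse link $F$ and a tilting function $\omega$ on $I$ through

$$
F(a)=\frac{g(-a)}{g(a)+g(-a)},\qquad \omega(a)=g(a)F(a)=g(-a)[1-F(a)].
$$

This is the identity in Remark 3 of Josey et al. (2021); see also Zhao (2019). We have $F'>0$ and $F(-a)=1-F(a)$. The fitted propensity score is $\tilde\pi=F(v)$. Let $I_0=\{a\in I:1/4<F(a)<3/4\}$. Each distance is of exactly one of the following types.

1. It is *tilted* if $\omega$ is not constant on $I_0$. The unnormalized and the binary relative entropies are examples.
2. It is *curved* if $\omega$ is constant on $I_0$ and $F$ is not affine there. The shifted relative entropy, $f(p)=(p-1)\log(p-1)$ with $q=2$, is an example. It has a logistic $F$ and produces the exactly-specified CBPS.
3. It is *linear* if $\omega$ is constant and $F$ is affine on $I_0$.

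In the linear case $g(a)=\omega/(1/2+\beta a)$ for some $\beta>0$. Hence $f'(p)$ equals a constant minus $\omega/(\beta p)$ on the interval $g(I_0)$. On that interval, $D_f$ is a multiple of the Itakura–Saito distance

$$
D_f(p\|q)=\frac pq-\log\frac pq-1,
$$

which is generated by $f(p)=-\log p$. We always use this distance with $q=2$, so that $F(a)=1/2+a$ and $\omega\equiv1$ on $I=(-1/2,1/2)$. Its dual problem is maximum likelihood for a linear probability model. The fact that such a likelihood produces exact balance also underlies the estimator of Tan (2006).

The next identity is an exact form of the bias calculation of Fan et al. (2023).

**Lemma 1:** *Suppose $\omega(v)$ is constant, and put $r=(\pi-\tilde\pi)/[\tilde\pi(1-\tilde\pi)]$. Then (2) states that $\mathbb E[ru]=0$ for all $u\in V$, and in that case*

$$
b(P)=\frac{\mathbb E\{r[\mu_0+(1-\tilde\pi)(\tau-\tau_{\rm ATE})]\}}{1+\mathbb E[r(1-\tilde\pi)]}. \tag{5}
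$$

If $\tau$ is constant and $\mu_0\in V$, then (5) vanishes. Otherwise $V$ has to approximate the product $F(v)\tau$. Enlarging $V$ improves its approximations, but it also enlarges the set of products to be approximated.

Tilted distances target a weighted effect, so they can be set aside at once.

**Proposition 1:** *If the distance is tilted, then $B(f,V)\ge c$ for every $V$, where $c>0$ depends only on $(f,q)$.*

### 3.2 The Optimal Order

**Theorem 1:** *For every distance, every $0\le s<\infty$ and $0<t\le\infty$, and every space $V$ of dimension at most $m$ that contains the constants,*

$$
B(f,V)\ge c\,m^{-\min(s+t,\,2s+1)/d}.
$$

*Moreover, a bias of magnitude at least $c\,m^{-(2s+1)/d}$ occurs with finitely supported covariates, $\mu_0=0$, and $\mu_1(\mathbf x)=x_j$ for some $j$.*

In particular, no finite set of balance functions, with any of these distances, extends the outcome-model guarantee of Theorem 1 of Josey et al. (2021) from constant to linear effects.

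To match the bound, divide the cube into $k^d$ congruent cells. Let $V_{k,D}$ be the space of functions that are polynomials of degree at most $D$ on each cell. Its dimension is $k^d\binom{D+d}{d}$.

**Theorem 2:** *For the Itakura–Saito distance and $D=2\lceil s\rceil$,*

$$
B(f,V_{k,D})\le C\,k^{-\min(s+t,\,2s+1)}.
$$

*Consequently $B_m(f)\asymp m^{-\min(s+t,\,2s+1)/d}$ for this distance.*

### 3.3 The Cost of a Nonlinear Link

**Theorem 3:** *Let the distance be curved and let $0\le s\le1$. There is a constant $c>0$, depending on $(f,q,s)$ but not on $d$, such that for every $t$ and $m$,*

$$
B_m(f)\ge
\begin{cases}
c\,m^{-(s+1)/d}, & 0\le s<1/2,\\
c\,m^{-3/(2d)}/\log(4m), & s=1/2,\\
c\,m^{-3s/d}, & 1/2<s\le1.
\end{cases}
$$

*These bounds also occur with finitely supported covariates, $\mu_0=0$, and $\mu_1(\mathbf x)=x_j$ for some $j$.*

Since $\max(s+1,3s)<2s+1$ for $0<s<1$, Proposition 1 and Theorem 3 give the following characterization.

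**Corollary 1:** *Let $0<s<1$ and $t>\max(1,2s)$. If $B_m(f)=O(m^{-\min(s+t,\,2s+1)/d})$, then $D_f$ is a multiple of the Itakura–Saito distance on $g(I_0)$.*

Both lower bounds start by showing that a small bias makes $V$ almost closed, on a grid, under the maps $v\mapsto F(v)$ and $v\mapsto x_jF(v)$. For Theorem 1, repeated multiplication by the coordinates then forces $V$ to approximate too many Fourier characters. This step was suggested by Voiculescu's (1979) obstruction to finite-rank operators that almost commute with the coordinates.

For Theorem 3, curvature makes $V$ almost closed under squaring. We use this to build approximate indicators of all subsets of the grid, correcting the errors at each stage. The correction device is the restoring map of von Neumann (1956). Kitaev (2024) proves related stability results for approximate algebras.

## 4 Relationship with other Covariate Balance Methods

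### 4.1 Covariate Balance Propensity Scores

With the space $V_{k,0}$, CBPS reduces to subclassification on the covariates (Cochran, 1968). Under a linear outcome model and a propensity score without smoothness, no other balance functions do substantially better in the worst case.

**Corollary 2:** *Let $s=0$ and $t=\infty$. For the shifted relative entropy there are absolute constants $c,C>0$ such that, for all $m$ and $d$,*

$$
c\,m^{-1/d}\le B_m(f)\le C\,m^{-1/d}.
$$

*Subclassification attains the upper bound. In particular, a worst-case bias of at most $\epsilon$ requires $m\ge(c/\epsilon)^d$.*

The next result describes how sharp Theorems 1 and 3 are for CBPS at other smoothness levels.

**Proposition 2:** *Use the shifted relative entropy, and let $\gamma=\min\{s+t,\ 2s+1,\ \max(s+1,3s)\}$.*

1. *If $s<1/2$, then $B_m(f)\asymp m^{-\gamma/d}$. If $s=1/2$, the same holds up to a factor $\log(4m)$.*
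2. *If $s>1/2$, fix $A\ge1$ and restrict the supremum in (4) to distributions with $|\tilde\pi-\pi|\le A\,m^{-s/d}$ almost surely. The resulting minimax bias has exact order $m^{-\gamma/d}$ as $m\to\infty$, with constants that may depend on $A$.*

*For the spaces that give the upper bound in part 2, the restriction holds whenever the density of $\mathbf X$ lies between two given positive constants and $A$ is large enough.*

### 4.2 Three-Way Balance

The dual version of improved CBPS in Josey et al. (2021) adds the constraints $\sum_ip_iZ_ic_j(\mathbf X_i)=\sum_ic_j(\mathbf X_i)$ to (1), using the shifted relative entropy. Its population weights are $1+e^{-v_1}$ for the treated and $1+e^{v_0}$ for the controls. Here $v_0,v_1\in V$ are chosen so that

$$
r_1=\pi(1+e^{-v_1})-1\qquad\text{and}\qquad r_0=(1-\pi)(1+e^{v_0})-1
$$

are orthogonal to $V$. The asymptotic bias is $\mathbb E[r_1\mu_1-r_0\mu_0]$. Define $B_m^{(3)}$ from this bias as in (4).

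Product rates are familiar from series estimation (see, for example, Newey and Robins, 2018). We record the version for our model as a benchmark.

**Proposition 3:** *If $t<\infty$, then $B^{(3)}_m\asymp m^{-(s+t)/d}$. If $t=\infty$, then $B_m^{(3)}=0$ for $m\ge d+1$.*

Two-way balance can therefore match the order of three-way balance if and only if $t\le s+1$.

### 4.3 Growing Sets of Balance Functions

Sampling error does not cancel the bias when the basis grows moderately with $n$.

**Theorem 4:** *Fix a distance and $s\ge0$. Let $V_n$ be any deterministic sequence of spaces that contain the constants and have dimension $m_n=o(n^{2/3})$. There are distributions $P_n\in\mathcal P(s,\infty)$ under which (1) has a solution with probability tending to one, and*

$$
|\hat\tau-\tau_{\rm ATE}|\ge c\,m_n^{-(2s+1)/d}-O_p\!\left(n^{-1/2}+m_n/n\right).
$$

*In particular:*

1. *If $2s+1\le d/2$, then $n^{1/3}|\hat\tau-\tau_{\rm ATE}|\to_p\infty$;*
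2. *If $2s+1\le d$ and $m_n=o(n^{1/2})$, then $n^{1/2}|\hat\tau-\tau_{\rm ATE}|\to_p\infty$.*

In these regimes two-way weights are not uniformly root-$n$ consistent, although the outcome model is linear. This is compatible with the efficiency theorem of Zhao (2019), which assumes a much smoother propensity score.

## 5 An Illustrative Example

The exponent $2s+1$ can be seen with a uniform covariate and ordinary splines. Let $d=1$, let $X$ be uniform on $[0,1]$, and take $\mu_0=0$ and $\mu_1(x)=x$. Let $V$ be the continuous linear splines on $k$ intervals of length $h=1/k$, so that both regressions lie in $V$.

On the $\ell$th interval, with midpoint $x_\ell$, put $y=2(x-x_\ell)/h$ and define

$$
v=(-1)^\ell\delta y,\qquad r=(-1)^\ell\delta R(y),\qquad R(y)=(1-y^2)(1-5y^2).
$$

Use either the Itakura–Saito distance or the shifted relative entropy, and set $\pi=F(v)+F(v)[1-F(v)]r$. This function is continuous, is within $C\delta$ of $1/2$, and has Lipschitz constant at most $C\delta/h$. For $s\le1$ it therefore satisfies Assumption 2 when $\delta=ch^s$.

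The polynomial $R$ is even and integrates to zero over $[-1,1]$. Hence $r$ is orthogonal to $V$, and $v$ solves (2). Also, $r[F(v)-1/2]$ is odd in $y$ on every interval. Formula (5) becomes

$$
b(P)=-\frac{\delta h}{4}\int_{-1}^1yR(y)\left[F(\delta y)-\frac12\right]dy=\frac{8}{105}F'(0)\,\delta^2h+O(\delta^4h),
$$

with no remainder for the Itakura–Saito distance. The bias is of order $h^{2s+1}$.

The weighted treated and control groups have exactly the same mean of $X$, but within every interval that common mean has moved to the right. A diagnostic that compares the balance functions only between the two groups would not detect the shift.

## 6 Discussion

Without a constant conditional ATE, enlarging a prespecified set of balance functions reduces the worst-case bias of two-way weights no faster than $m^{-(2s+1)/d}$. Under a linear outcome model, the $2(d+1)$ constraints of three-way balance remove it. If two-way balance is retained, the Itakura–Saito distance gives the best worst-case order.

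These results have several limitations. The distributions in our lower bounds are discrete and depend on $V$, so the conclusions concern uniform guarantees. We have not proved the bounds for every $V$ over covariates with bounded densities. If the balance functions may be tailored to a known covariate distribution, Remark 1 in the Appendix gives a weaker lower bound that still does not improve with $t$. Balance functions built from a preliminary propensity score estimate, and methods that balance only approximately, are outside our analysis.

Three quantitative questions remain open. The first is whether the logarithm at $s=1/2$ in Theorem 3 is needed. The second is the exact order for CBPS when $s>1/2$ and the restriction in Proposition 2 is dropped. The third is whether Theorem 4 extends beyond $m_n=o(n^{2/3})$.

## Appendix: Technical Proofs

### A.1 Proof of Lemma 1

We have $g(v)=\omega/\tilde\pi$ and $g(-v)=\omega/(1-\tilde\pi)$. Therefore

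$$
\pi g(v)=\omega[1+r(1-\tilde\pi)],\qquad(1-\pi)g(-v)=\omega[1-r\tilde\pi].
$$

Their difference is $\omega r$, which proves the first claim. Substituting them into (3) gives (5). ∎

### A.2 Proof of Proposition 1

Choose $a,a'\in I_0$ with $\omega(a)\ne\omega(a')$. Let $\mathbf X$ be uniform on the two points $\mathbf 0$ and $(1,0,\ldots,0)$. Take $\pi(\mathbf x)=F(a)+[F(a')-F(a)]x_1$, $Y(0)=0$ and $Y(1)=X_1$. This distribution belongs to every $\mathcal P(s,t)$.

If $V$ separates the two points, the solution of (2) takes the values $a$ and $a'$ there, and

$$
b(P)=\frac{\omega(a')}{\omega(a)+\omega(a')}-\frac12 .
$$

Otherwise the solution is the constant $F^{-1}\{[F(a)+F(a')]/2\}$, and

$$
b(P)=\frac{F(a')}{F(a)+F(a')}-\frac12 .
$$

Both numbers are nonzero and depend only on $(f,q)$. ∎

### A.3 Proof of Theorem 1

By Proposition 1 we may assume that the distance is curved or linear. We begin with a construction that is also used for Theorem 3.

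Fix $K=[-a_0,a_0]\subset I_0$ with $a_0>0$. If the distance is curved, choose $a_0$ so that $F''(a_1)\ne0$ for some $|a_1|<a_0$. For an integer $k\ge2$, let $h=1/k$ and $G=\{0,h,\ldots,1-h\}^d$. For a function $\phi$ on $G$ write

$$
\|\phi\|=\max_G|\phi|,\qquad \operatorname{dist}(\phi)=\min_{u\in V}\|\phi-u\|,\qquad\nu[\phi]=\sum_{\mathbf x\in G}\nu(\mathbf x)\phi(\mathbf x).
$$

Call $\nu:G\to\mathbb R$ an *annihilator* if $\sum_G|\nu|=1$ and $\nu[u]=0$ for all $u\in V$. We will always have $k^d>m$, so annihilators exist. By duality, $\operatorname{dist}(\phi)$ is the maximum of $\nu[\phi]$ over annihilators.

A *test distribution* is a distribution satisfying Assumption 2 with these properties:

- $\mathbf X$ is supported on $G$, and every point has mass at least $1/(3k^d)$;
- $Y(z)=\mu_z(\mathbf X)$ for $z=0,1$;
- equation (2) has a solution that maps $G$ into $K$, and $\|\tilde\pi-\pi\|\le h^s$.

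Let $\varepsilon$ be the supremum of $|b(P)|$ over test distributions with $\mu_0=0$ and $\mu_1\in\{x_1,\ldots,x_d\}$. Then $\varepsilon\le B(f,V)$ for every $t$.

Say that $p:G\to\mathbb R$ has *margin* $\alpha$ if every function on $G$ within distance $\alpha$ of $p$ extends to a function satisfying Assumption 2. Necessarily $\alpha\le1/4$, and $1-p$ has the same margin.

**Lemma 2:** *Suppose that $v\in V$ maps $G$ into $K$ and that $F(v)$ has margin $\alpha\in(0,h^s]$. Then $\operatorname{dist}[F(v)]$ and $\operatorname{dist}[x_jF(v)]$, $j=1,\ldots,d$, are at most $26\varepsilon/\alpha$.*

*Proof.* Fix an annihilator $\nu$ and a point $\mathbf z\in G$. Give $\mathbf X$ the mass function $\rho$, and define $\pi$ on $G$, by

$$
\rho=\frac{|\nu|+k^{-d}+\mathbb 1_{\{\mathbf z\}}}{3},\qquad r=\frac{\alpha\nu}{\rho},\qquad\tilde\pi=F(-v),\qquad\pi=\tilde\pi+\tilde\pi(1-\tilde\pi)r. \tag{6}
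$$

Since $|r|\le3\alpha$, we have $\|\pi-\tilde\pi\|\le\alpha$. Thus $\pi$ extends to a function satisfying Assumption 2. Since $\mathbb E[r\phi]=\alpha\nu[\phi]$, Lemma 1 shows that $-v$ solves (2). We have therefore defined a test distribution. With $\mu_0=0$ and $\mu_1=x_j$, its bias is

$$
b(P)=\frac{\alpha\,\nu[(x_j-\mathbb EX_j)F(v)]}{1+\alpha\,\nu[F(v)]}.
$$

It follows that

$$
\big|\nu[x_jF(v)]-\mathbb E(X_j)\,\nu[F(v)]\big|\le2\varepsilon/\alpha.
$$

Apply this with $\mathbf z=\mathbf 0$ and with $\mathbf z=(1-h,\ldots,1-h)$. The two values of $\mathbb EX_j$ differ by $(1-h)/3\ge1/6$. Subtraction gives $|\nu[F(v)]|\le24\varepsilon/\alpha$, and then $|\nu[x_jF(v)]|\le26\varepsilon/\alpha$. Maximizing over $\nu$ proves the lemma. ∎

Now let $k$ be the smallest integer with $k^d\ge2m$ and $k\ge k_0$, where the constant $k_0\ge2$ is chosen in Step 3. Thus $h\asymp m^{-1/d}$.

Fix a smooth function $0\le\psi\le1$ supported in $\{|\mathbf x|<1/2\}$ with $\psi(\mathbf 0)=1$. Any $w:G\to\mathbb R$ has the extension $\sum_{\mathbf y\in G}w(\mathbf y)\psi[(\mathbf x-\mathbf y)/h]$. The summands have disjoint supports, so the extension has supremum $\|w\|$ and Hölder norm of order $s$ at most $Ch^{-s}\|w\|$. The same is true with $t$ in place of $s$. In particular, for a small $c_0>0$,

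$$
\|p-1/2\|\le c_0h^s\quad\Longrightarrow\quad p\text{ has margin }c_0h^s. \tag{7}
$$

*Step 1: the exponent $s+t$.* Suppose $t<\infty$. Use (6) with $v=0$, $\alpha=c_0h^s$ and any annihilator $\nu$. Let $\mu_0=\mu_1$ be the extension of $ch^t\operatorname{sign}(\nu)$, with $c$ small enough for Assumption 3. By (5),

$$
b(P)=\alpha\,\nu[\mu_0]=c_0c\,h^{s+t}.
$$

It remains to prove $\varepsilon\ge ch^{2s+1}$. For a curved distance with $s=0$, the required bound $cm^{-1/d}$ is proved independently in Section A.5. We therefore assume that $s>0$ or that the distance is linear.

*Step 2: multiplication by a coordinate.* Let $u\in V$ with $\|u\|\le1$. Take $\delta=ch^s$ with $c$ small. By (7) and Lemma 2,

$$
\operatorname{dist}[x_jF(\delta'u)]\le C\varepsilon h^{-s}\qquad\text{for }0\le\delta'\le\delta.
$$

If $s>0$, fix an integer $N$ with $s(N-1)\ge2$. Choose numbers $w_0,\ldots,w_{N-1}$ such that $\sum_\ell w_\ell R(\ell/N)=R'(0)$ for every polynomial $R$ of degree less than $N$. Taylor's theorem gives

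$$
\Big\|\sum_{\ell=0}^{N-1}w_\ell F(\ell\delta u/N)-F'(0)\,\delta u\Big\|\le C\delta^N.
$$

If the distance is linear, the left side vanishes with $N=2$, whatever the value of $s$. In either case, multiplying by $x_j$, dividing by $F'(0)\delta$ and using homogeneity yields

$$
\operatorname{dist}(x_ju)\le\theta\|u\|\quad\text{for all }u\in V,\qquad\text{where }\theta=C(\varepsilon h^{-2s}+h^2). \tag{8}
$$

*Step 3: counting dimensions.* Extend $\operatorname{dist}$ to complex functions by using the space $V+\mathrm iV$. Then (8) holds on this space with $2\theta$ in place of $\theta$. Write $e_{\boldsymbol\xi}(\mathbf x)=\exp(\mathrm i\boldsymbol\xi^T\mathbf x)$.

If $u$ is a best approximation to $e_{\boldsymbol\xi'}$, then $\|u\|\le2$, because $\operatorname{dist}(e_{\boldsymbol\xi'})\le1$. For fixed $\boldsymbol\xi$ and an integer $L\to\infty$,

$$
e_{\boldsymbol\xi'+\boldsymbol\xi/L}=u+\frac{\mathrm i\,\boldsymbol\xi^T\mathbf x}{L}\,u+e_{\boldsymbol\xi/L}\,(e_{\boldsymbol\xi'}-u)+O(L^{-2}),
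$$

uniformly in $\boldsymbol\xi'$. Since $|e_{\boldsymbol\xi/L}|=1$,

$$
\operatorname{dist}(e_{\boldsymbol\xi'+\boldsymbol\xi/L})\le\operatorname{dist}(e_{\boldsymbol\xi'})+\frac{4\theta}{L}\sum_j|\xi_j|+O(L^{-2}).
$$

Start from $e_{\mathbf 0}=1\in V$, apply this inequality $L$ times, and let $L\to\infty$. We obtain $\operatorname{dist}(e_{\boldsymbol\xi})\le4\theta\sum_j|\xi_j|$.

The $k^d$ discrete Fourier characters of $G$ are of the form $e_{\boldsymbol\xi}$ with all $|\xi_j|\le7k$. Each is therefore within $28dk\theta$ of $V+\mathrm iV$. They form an orthonormal basis for the uniform distribution on $G$. Their squared $L^2$ distances from a subspace of dimension at most $m$ thus sum to at least $k^d-m\ge k^d/2$. Hence $(28dk\theta)^2\ge1/2$, which means that $\varepsilon h^{-2s}+h^2\ge ch$. Choosing $k_0$ large enough gives $\varepsilon\ge ch^{2s+1}$. ∎

**Remark 1:** Suppose that $s>0$, the distance is not tilted, and $\mathbf X$ is known to be uniform on this grid, which does not depend on $V$. In (6) take $\rho=k^{-d}$ and $r=\alpha\nu$. The calculation in Lemma 2 then gives $\operatorname{dist}[(x_j-\mathbb EX_j)F(v)]\le2k^d\varepsilon'/\alpha$, where $\varepsilon'$ is the worst-case bias under this covariate distribution. Steps 2 and 3 apply with $x_j-\mathbb EX_j$ in place of $x_j$, because $\mathbb E(X_j)u\in V$. They give $\varepsilon'\ge c\,m^{-1-(2s+1)/d}$ for every $t$.

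### A.4 Proof of Theorem 2

The following lemma controls the residual without any condition on the covariate distribution.

**Lemma 3:** *Suppose $\mathbb E|r|\le2$ and $\mathbb E[ru]=0$ for all $u\in V$. Let $w,\phi_0\in V$, and let $\phi$ satisfy $\|\phi-\phi_0\|_\infty\le a$ and*

$$
r(\phi-w)\ge\frac{r^2}{10(1+|r|)}\quad\text{almost surely.}
$$

*Then $\mathbb E|r|\le30a$ and $\mathbb E[r(\phi-w)]\le30a^2$.*

*Proof.* Put $R=\mathbb E|r|$. Orthogonality gives $\mathbb E[r(\phi-w)]=\mathbb E[r(\phi-\phi_0)]\le aR$. The function $y^2/(1+y)$ is convex for $y\ge0$. By Jensen's inequality, the same expectation is at least $R^2/[10(1+R)]\ge R^2/30$. Both claims follow. ∎

Let $V=V_{k,D}$ and $h=1/k$. For the Itakura–Saito distance, $\tilde\pi=1/2+v$ belongs to $V$. Hence $\mathbb E[r\tilde\pi]=\mathbb E[r]=0$, and (5) reduces to

$$
b(P)=\mathbb E\{r[\mu_0+(1-\tilde\pi)\tau]\}.
$$

The positive functions $1+r(1-\tilde\pi)$ and $1-r\tilde\pi$ have mean one and difference $r$, so $\mathbb E|r|\le2$.

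Let $\pi_0\in V$ be the cellwise Taylor polynomial of $\pi$ of degree $\lceil s\rceil-1$, with $\pi_0=1/2$ if $s=0$. Then $\|\pi-\pi_0\|_\infty\le Ch^s$. Wherever $|\pi-\tilde\pi|\le1/8$, we have $\tilde\pi(1-\tilde\pi)\ge7/64>1/10$. Thus $|\pi-\tilde\pi|\ge\min(1/8,|r|/10)$, and $r$ has the sign of $\pi-\tilde\pi$. Lemma 3 applies with $\phi=\pi$ and $w=\tilde\pi$. Together with the triangle inequality, it gives

$$
\mathbb E|r|\le Ch^s,\qquad\mathbb E\big[|r|\,|\pi_0-\tilde\pi|\big]\le Ch^{2s}. \tag{9}
$$

Let $\tau_0$ equal, on each cell, the value of $\tau$ at the center. Decompose

$$
\mu_0+(1-\tilde\pi)\tau=[\mu_0+(1-\pi_0)\tau]+(\pi_0-\tilde\pi)\tau_0+(\pi_0-\tilde\pi)(\tau-\tau_0).
$$

Put $t'=\min(t,s+1)$. Replacing $\mu_0$ and $\tau$ by their cellwise Taylor polynomials of degree $\lceil t'\rceil-1\le\lceil s\rceil$ shows that the first term is uniformly within $Ch^{t'}$ of $V$. The second term lies in $V$. In the third, $|\tau-\tau_0|\le Ch^{\min(t,1)}$. By (9),

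$$
|b(P)|\le C\left(h^{s+t'}+h^{2s+\min(t,1)}\right)\le Ch^{\min(s+t,\,2s+1)}.
$$

For the bound on $B_m(f)$, take the largest $k$ with $\dim V_{k,D}\le m$. The finitely many $m$ for which no such $k$ exists are covered by the trivial bound $|b(P)|\le4$. The matching lower bound is Theorem 1. ∎

### A.5 Proof of Theorem 3

We use Lemma 2 and the definitions that precede it, now with $k=\lfloor m^{1/d}\rfloor+1$. Thus $k^d>m$ and $2\le k\le2m^{1/d}$. No constant in this proof depends on $d$.

For $u:G\to\mathbb R$ define

$$
[u]=\max_{\mathbf x\ne\mathbf y}\frac{|u(\mathbf x)-u(\mathbf y)|}{|\mathbf x-\mathbf y|^s},\qquad\text{so that }[u]\le2h^{-s}\|u\|.
$$

A function $p:G\to[1/4,3/4]$ with $[p]\le1$ extends to a function satisfying Assumption 2. For $s>0$, use $\min\{3/4,\ \min_{\mathbf y\in G}(p(\mathbf y)+|\mathbf x-\mathbf y|^s)\}$. For $s=0$, use the value $1/2$ off the grid.

Put $\kappa=3/4-F(a_0)\in(0,1/4)$. If $v$ maps $G$ into $K$ and $[F(v)]\le1/2$, it follows that $F(v)$ has margin $\kappa h^s$. Set

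$$
\theta=\frac{26\,\varepsilon}{\kappa h^s}.
$$

Lemma 2 gives $\operatorname{dist}[F(v)]\le\theta$ for every such $v\in V$. Taking $v=0$, it also gives $\operatorname{dist}(x_j)\le2\theta$.

Let $\Lambda=3/2$, and let $L$ be the smallest integer with $\Lambda^Lh\ge200$. Then $\Lambda^Lh\le300$. We will derive a contradiction from the assumption

$$
\theta\sum_{\ell=0}^L\Lambda^{(2s-1)\ell}\le\eta h. \tag{10}
$$

Two small constants are involved. We choose $\delta_0$ first and $\eta$ afterwards. The other constants do not depend on either of them.

*Step 1: squares and cubes.* For $0<\delta\le\delta_0$ define

$$
S_\delta(y)=\frac{F(a_1+\delta y)+F(a_1-\delta y)-2F(a_1)}{F''(a_1)\,\delta^2},
$$

$$
U_\delta(y)=\frac{S_\delta(S_\delta(y)+y)-S_\delta(S_\delta(y)-y)}{4},\qquad T_\delta(y)=\frac{3y-U_\delta(y)}{2}.
$$

On bounded intervals $S_\delta(y)=y^2+O(\delta^2)$, and $S_\delta\to y^2$ and $U_\delta\to y^3$ together with all derivatives as $\delta\to0$. Take $5\delta_0\le a_0-|a_1|$ and put $c_1=1/(2\max_KF')$. Applying the bound on $\operatorname{dist}[F(v)]$ to $v=a_1\pm\delta u$ gives

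$$
u\in V,\quad\|u\|\le5,\quad\delta[u]\le c_1\quad\Longrightarrow\quad\operatorname{dist}[S_\delta(u)]\le C\theta/\delta^2. \tag{11}
$$

We claim that, for a small constant $c_2$ and any $H>0$,

$$
\begin{gathered}
u\in V,\quad\|u\|\le1.2,\quad[u]\le H,\quad5\delta H\le c_1,\quad\theta/\delta^2\le c_2\min(1,Hh^s)\\
\Longrightarrow\quad\operatorname{dist}[T_\delta(u)]\le C_1\theta/\delta^2.
\end{gathered} \tag{12}
$$

By (11), choose $w\in V$ with $\|w-S_\delta(u)\|\le C\theta/\delta^2$. For small $\delta_0$ and $c_2$, we have $\|w\|\le3$ and

$$
[w]\le3H+2C\theta\delta^{-2}h^{-s}\le4H.
$$

Hence (11) applies to $w+u$ and to $w-u$. The functions $S_\delta$ are uniformly Lipschitz on $[-5,5]$, so $S_\delta(w\pm u)$ is within $C\theta/\delta^2$ of $S_\delta(S_\delta(u)\pm u)$. This proves (12).

*Step 2: the map $T_\delta$.* The function $S_\delta$ is even and vanishes at zero. Therefore $U_\delta$ and $T_\delta$ are odd, and $U_\delta(0)=U_\delta'(0)=U_\delta''(0)=0$. For small $\delta_0$ we have $5.94\le U_\delta'''\le6.06$ on $[-1.2,1.2]$. Integration gives $|T_\delta'|\le\Lambda$ on this interval, and $0.99y^3\le U_\delta(y)\le1.01y^3$ on its positive half. For $0<y\le1.01$ it follows that

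$$
0<T_\delta(y)\le0.99^{-1/2}<1.01,\qquad\frac1{T_\delta(y)}\le\frac{2}{3y}+\frac{2.02\,y}{3(3-1.01y^2)}\le\frac{1}{\Lambda y}+0.35. \tag{13}
$$

*Step 3: half-spaces.* Fix $j$ and a midpoint $x^\circ$ between consecutive grid coordinates. Define $\delta_\ell=\delta_0\Lambda^{-s\ell}$ and the functions

$$
y_0=x_j-x^\circ,\qquad y_{\ell+1}=T_{\delta_\ell}(y_\ell).
$$

On $G$ we have $h/2\le|y_0|\le1$. By (13), every $y_\ell$ has the sign of $y_0$ and satisfies $\|y_\ell\|\le1.01$. Also,

$$
\frac1{|y_L|}\le\frac{2}{\Lambda^Lh}+1.05\le1.06 .
$$

Thus $\|y_L-\operatorname{sign}(y_0)\|\le0.06$. The Lipschitz constant of $y_\ell$ is at most $\Lambda^\ell$, so $[y_\ell]\le2.02\Lambda^{s\ell}$.

We now construct $u_0,\ldots,u_L\in V$ with

$$
\|u_\ell-y_\ell\|\le\Lambda^\ell\theta\Big(2+C_1\delta_0^{-2}\sum_{i<\ell}\Lambda^{(2s-1)i}\Big). \tag{14}
$$

The bound $\operatorname{dist}(x_j)\le2\theta$ provides $u_0$. Suppose $u_\ell$ has been constructed. By (10), the right side of (14) is at most $10^{-4}\Lambda^\ell h\le0.03$ when $\eta$ is small. Consequently $\|u_\ell\|\le1.2$ and

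$$
[u_\ell]\le\Lambda^{s\ell}\left\{2.02+2\cdot10^{-4}(\Lambda^\ell h)^{1-s}\right\}\le3\Lambda^{s\ell}.
$$

Assumption (10) also gives, for every $\ell\le L$,

$$
\theta/\delta_\ell^2\le\eta\,\delta_0^{-2}\Lambda^\ell h\le300\,\eta\,\delta_0^{-2}\min\{1,(\Lambda^\ell h)^s\}. \tag{15}
$$

Hence (12) applies with $H=3\Lambda^{s\ell}$, provided $15\delta_0\le c_1$ and $\eta$ is small. If $\ell<L$, choose $u_{\ell+1}\in V$ within $C_1\theta/\delta_\ell^2$ of $T_{\delta_\ell}(u_\ell)$. Since $|T'_{\delta_\ell}|\le\Lambda$,

$$
\|u_{\ell+1}-y_{\ell+1}\|\le\Lambda\|u_\ell-y_\ell\|+C_1\delta_0^{-2}\theta\Lambda^{2s\ell},
$$

which implies (14) at the next index. At $\ell=L$ we conclude that

$$
\operatorname{dist}[\operatorname{sign}(x_j-x^\circ)]\le0.1. \tag{16}
$$

*Step 4: all subsets.* If $u\in V$ and $\|u\|\le1$, then $\delta_L[u]\le2\delta_0\le c_1$. By (11), (15) and homogeneity,

$$
\operatorname{dist}(u^2)\le\beta\|u\|^2\quad\text{for all }u\in V,\qquad\text{where }\beta=C(\delta_0^2+\eta\delta_0^{-2}).
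$$

Polarization gives $\operatorname{dist}(uw)\le2\beta\|u\|\|w\|$ for $u,w\in V$. By induction on the degree, every polynomial $R$ has a constant $C_R$ such that $\operatorname{dist}[R(u)]\le C_R\beta$ whenever $u\in V$, $\|u\|\le2$ and $\beta\le1$.

By the Weierstrass theorem, fix a polynomial $R$ that is within $0.05$ of $-1$ on $[-1.1,0.1]$ and within $0.05$ of $1$ on $[0.9,1.1]$. Choose $\delta_0$, and then $\eta$, small enough that $\beta\le1$ and $C_R\beta\le0.05$, in addition to the earlier requirements.

Let $\mathcal S$ be the set of functions $\sigma:G\to\{-1,1\}$ with $\operatorname{dist}(\sigma)\le0.1$. Suppose that $\sigma,\sigma'\in\mathcal S$ are within $0.1$ of $u,u'\in V$. Then $R[(u+u')/2]$ is within $0.05$ of $\min(\sigma,\sigma')$ and within $0.05$ of $V$. So $\mathcal S$ is closed under minima. It is also closed under negation.

The sets $\{\sigma=1\}$, $\sigma\in\mathcal S$, therefore form a Boolean algebra. By (16) this algebra contains the coordinate half-spaces, and hence every subset of $G$. For an annihilator $\nu$, however, the function $\sigma$ equal to $1$ on $\{\nu>0\}$ and to $-1$ elsewhere has $\operatorname{dist}(\sigma)\ge\nu[\sigma]=1$. This is a contradiction.

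Thus (10) fails. Its sum is at most $C$ if $s<1/2$, at most $C\log(2k)$ if $s=1/2$, and at most $Ch^{1-2s}$ if $s>1/2$. Since $\varepsilon=\kappa h^s\theta/26$ and $h\ge m^{-1/d}/2$, the theorem follows. ∎

### A.6 Proof of Corollary 2 and Proposition 2

The lower bounds follow from Theorems 1 and 3. The test distributions in their proofs satisfy $|\tilde\pi-\pi|\le h^s\le m^{-s/d}$, so the bounds also hold under the restriction in part 2. We turn to the upper bounds and write $h=1/k$.

*Subclassification.* Let $s\le1$ and $V=V_{k,0}$ with $k=\lfloor m^{1/d}\rfloor$, so that $h\le2m^{-1/d}$. The fitted score $\tilde\pi$ is the conditional mean of $\pi$ on each cell. Thus $\tilde\pi\in V$, the denominator in (5) equals one, and $|r|\le16h^s/3$. We obtain

$$
b(P)=\mathbb E\{r[\tilde\pi\mu_0+(1-\tilde\pi)\mu_1]\}.
$$

The expression in square brackets varies by at most $Ch^{\min(t,1)}$ within a cell. When $t=\infty$ it varies by at most $2h$, because the absolute slopes of an affine function bounded by one sum to at most two. Hence $|b(P)|\le Ch^{s+\min(t,1)}$, with an absolute constant when $t=\infty$. This proves Corollary 2 and part 1.

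*Piecewise polynomials.* Let $s>1/2$ and $D=2\lceil s\rceil$, and let $V=V_{k,D}$ with the largest $k$ such that $\dim V\le m$. Put $\phi=\operatorname{logit}\pi$, so that $\|\phi\|_{(s)}\le C$. Let $\phi_0\in V$ be its cellwise Taylor polynomial, and put $e=v-\phi_0\in V$.

Under the restriction, $|r|$ and $|e|$ are almost surely at most $Ch^s$ for large $m$. With $\bar\tau=\tau-\tau_{\rm ATE}$,

$$
\mu_0+(1-\tilde\pi)\bar\tau=[\mu_0+F(-\phi_0)\bar\tau]-F'(\phi_0)\,\bar\tau\,e+O(h^{2s}).
$$

The polynomials $\phi_0$ have bounded derivatives. The first term is therefore within $Ch^{\min(t,s+1)}$ of $V$. The factor $F'(\phi_0)\bar\tau$ is within $Ch^{\min(t,1)}$ of a constant on each cell, so the second term is almost surely within $Ch^{s+\min(t,1)}$ of an element of $V$. The denominator in (5) is $\mathbb E[\pi/\tilde\pi]\ge1/4$. It follows that

$$
|b(P)|\le Ch^s\left(h^{\min(t,s+1)}+h^{s+\min(t,1)}+h^{2s}\right)\le Ch^\gamma.
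$$

*Bounded densities.* Suppose the density of $\mathbf X$ lies between two positive constants. Define

$$
\mathcal L(a)=\pi(e^{-a}-a)+(1-\pi)(e^a+a).
$$

This function is minimized at $a=\phi$ and satisfies $\mathcal L''\ge2\sqrt{\pi(1-\pi)}\ge3/4$. On each cell $Q$, the solution of (2) exists and is the polynomial that minimizes $\mathbb E[\mathcal L(v)|Q]$. Therefore

$$
\tfrac38\,\mathbb E[(v-\phi)^2|Q]\le\mathbb E[\mathcal L(\phi_0)-\mathcal L(\phi)|Q]\le Ch^{2s}.
$$

The conditional distribution on $Q$ is comparable to the uniform distribution. By rescaling and the equivalence of norms on polynomials of degree at most $D$, we get $\|v-\phi_0\|_\infty\le Ch^s$, where $C$ now also depends on the density bounds. Hence $\|\tilde\pi-\pi\|_\infty\le Ch^s\le Am^{-s/d}$ for large $A$. ∎

### A.7 Proof of Proposition 3

If $t=\infty$ and $V$ contains the affine functions, the bias vanishes by orthogonality.

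Let $t<\infty$. For the distribution in Step 1 of Section A.3, the choice $v_0=v_1=0$ gives $r_1=-r_0=r/2$, which is orthogonal to $V$. The three-way bias is then $\mathbb E[r\mu_0]\ge c\,m^{-(s+t)/d}$.

For the upper bound, take $V=V_{k,D}$ with $D=\lceil\max(s,t)\rceil$ and $h=1/k$. Put $\phi=\operatorname{logit}\pi$. Then

$$
r_1=(1-\pi)(e^{\phi-v_1}-1).
$$

Thus $r_1$ has the sign of $\phi-v_1$, and $|\phi-v_1|\ge\min(1,|r_1|/2)$. Since $r_1\ge-1$ and $\mathbb E[r_1]=0$, we also have $\mathbb E|r_1|\le2$. Lemma 3 gives $\mathbb E|r_1|\le Ch^s$.

The function $\mu_1$ is uniformly within $Ch^t$ of $V$, so $|\mathbb E[r_1\mu_1]|\le Ch^{s+t}$. The same argument applies to the controls. Choosing $k$ as in Section A.4 completes the proof. ∎

### A.8 Proof of Theorem 4

Sections A.2, A.3 and A.5 provide distributions $P_n$ with $Y=ZX_j$ for some $j=j_n$ and with $|b(P_n)|\ge c\,m_n^{-(2s+1)/d}$. Their covariates are supported on $M\le Cm_n$ points, each of mass $\rho(\mathbf x)\ge1/(3M)$. On these points the solution $v$ of (2) takes values in a fixed compact subset of $I$. It suffices to show that the weights exist with probability tending to one and that

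$$
\hat\tau-\tau_{\rm ATE}=b(P_n)+O_p\!\left(n^{-1/2}+M/n\right). \tag{17}
$$

Restrict all functions to the support and write $V=V_n$. Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_p$ refer to $\rho$. The lower bound on the masses gives

$$
\|\psi\|_\infty\le(3M)^{1/4}\|\psi\|_4,\qquad\|\psi\|_4\le(3M)^{1/4}\|\psi\|_2. \tag{18}
$$

For $z=0,1$ define

$$
\zeta_z(\mathbf x)=\frac{\#\{i:\mathbf X_i=\mathbf x,\ Z_i=z\}}{n\rho(\mathbf x)}-\Pr\{Z=z|\mathbf X=\mathbf x\}.
$$

For a deterministic $\psi$, the quantity $\langle\zeta_z,\psi\rangle$ is the centered sample mean of $\mathbb 1\{Z=z\}\psi(\mathbf X)$. Therefore, when $M\le n$,

$$
\mathbb E\langle\zeta_z,\psi\rangle^4\le C\left(\frac{\|\psi\|_2^4}{n^2}+\frac{\|\psi\|_4^4}{n^3}\right)\le\frac{C\|\psi\|_2^4}{n^2}. \tag{19}
$$

Put $W=-\pi g'(v)-(1-\pi)g'(-v)$, which lies between two positive constants. Let $\Pi\psi$ be the unique $u\in V$ for which $\psi-Wu$ is orthogonal to $V$. The operator $\Pi$ is self-adjoint, and $\|\Pi\psi\|_2\le C\|\psi\|_2$.

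The sample constraints at $v+u$, with $u\in V$, require the following function to be orthogonal to $V$:

$$
\begin{aligned}
&(\pi+\zeta_1)g(v+u)-(1-\pi+\zeta_0)g(-v-u)\\
&\qquad=[\pi g(v)-(1-\pi)g(-v)]+\xi-Wu+N(u).
\end{aligned}
$$

Here $\xi=\zeta_1g(v)-\zeta_0g(-v)$. When $\|u\|_\infty\le c$, the remainder $N(u)$ is continuous in $u$ and satisfies

$$
|N(u)|\le C\{u^2+(|\zeta_0|+|\zeta_1|)|u|\}.
$$

By (2), the constraints are equivalent to

$$
u=\Pi\xi+\Pi N(u). \tag{20}
$$

Evaluation at a support point is an inner product with a function whose squared $L^2$ norm is at most $3M$. Using (19) and the self-adjointness of $\Pi$, we obtain

$$
\sigma:=\|\zeta_0\|_4+\|\zeta_1\|_4+\|\Pi\xi\|_4=O_p\big(\sqrt{M/n}\big).
$$

Because $M=o(n^{2/3})$, we have $M^{1/4}\sigma\to_p0$. By (18), with probability tending to one, every $u\in V$ with $\|u\|_4\le2\sigma$ satisfies $\|u\|_\infty\le c$ and

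$$
\|\Pi N(u)\|_4\le CM^{1/4}\|N(u)\|_2\le CM^{1/4}\sigma^2\le\sigma.
$$

Brouwer's theorem then gives a solution $\hat u$ of (20) with $\|\hat u\|_4\le2\sigma$ and $\|N(\hat u)\|_2\le C\sigma^2$. The weights determined by $\hat v=v+\hat u$ solve (1).

For a deterministic $\psi$ bounded by one, Taylor's theorem and (20) give

$$
\langle(\pi+\zeta_1)g(\hat v),\psi\rangle=\langle\pi g(v),\psi\rangle+\langle\zeta_1,g(v)\psi\rangle+\langle\xi,\Pi[\pi g'(v)\psi]\rangle+O(\sigma^2).
$$

By (19), the two middle terms are $O_p(n^{-1/2})$. The estimator $\hat\tau$ is the ratio of the left side at $\psi=x_j$ to the left side at $\psi=1$, and $\langle\pi g(v),1\rangle\ge c$. This proves (17).

Finally, if $2s+1\le d/2$, then $n^{1/3}m_n^{-(2s+1)/d}\to\infty$, while $n^{1/3}(n^{-1/2}+m_n/n)\to0$. If $2s+1\le d$ and $m_n=o(n^{1/2})$, then $n^{1/2}m_n^{-(2s+1)/d}\to\infty$, while $n^{1/2}(n^{-1/2}+m_n/n)$ is bounded. These facts give the last two statements. ∎
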